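# Width-Free Fast Rates for Trained GNN Encoders: Transductive Bounds from Partial Transport and Random Slices

Claude

*Autonomous unpublished manuscript*

## Abstract

The class-wise Wasserstein bound of Park et al. (2026) controls the transductive error of a graph neural network (GNN) through the geometry of its node embeddings. Its proof keeps the encoder fixed, and the bound can fail when the encoder is trained. We prove a bound that holds simultaneously for all classifiers and all encoders, of any architecture and width. The Wasserstein term becomes a partial transport cost that can be quadratically smaller. Training is paid for by a divergence $\mathcal D$ computed from one random scalar projection of the embedding. Let $n$ be the size of the smaller side of the split. A model with zero training margin loss and $k$ embedding clusters then has test error $O((k+\mathcal D\log n)/n)$. For Simple Graph Convolution, $\mathcal D$ is controlled by the squared Frobenius norm of the weights, with no dimension factor. For an arbitrary GNN, it is controlled through the Dirichlet energy. A matching lower bound shows that the term $\mathcal D\log n/n$ is optimal, including its logarithm.

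## 1 Introduction

Message passing makes the embedding of each node depend on other nodes, so node classification is naturally studied in the transductive model. The graph is fixed, and only the choice of labeled nodes is random. In this model, Park et al. (2026) bound the generalization gap by expected within-class Wasserstein distances, multiplied by the slope of the classifier. Their bound tracks observed gaps well and identifies class concentration and separation as the relevant geometry.

Two limitations remain. First, although the bound is stated for all encoders, its proof takes a supremum over the classifier only. An encoder can memorize the split while keeping every class concentrated, and the inequality then fails (Proposition 5.1). Second, the bound is at least of order $n^{-1/2}$, even when the training margin loss vanishes and the embedding has few clusters.

The usual remedy for the first limitation is a chain rule, which adds the Gaussian complexity of the encoder class (Maurer, 2014; Tripuraneni et al., 2020). This keeps the slow rate and introduces a dependence on width. For a linear layer with unit-norm inputs, margin-normalized Frobenius norm $R$ and $d$ output channels, the added term is at least of order $R\sqrt{d/n}$.

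We remove both limitations. In the same example, our price for training is $R^2\log n/n$ when the training margin loss vanishes, for every $d$. The starting point is that transport depends on an embedding only through pairwise distances, which can be tested from $O(\log n)$ noisy scalar projections. We pay for these projections by a change of measure. The fast rate comes from comparing the observed split with a fresh split that has slightly fewer labels. The theorem has explicit constants and requires no encoder class to be specified in advance.

## 2 Related Work

**Representation-based bounds.** Chuang et al. (2021) introduced margin bounds based on within-class Wasserstein distances for a fixed encoder. Li et al. (2025) applied them to graph classification. The closest work is the transductive bound of Park et al. (2026), which is Theorem 4.2 in the earlier version of that paper. For a fixed metric, fast rates follow from nearest-neighbor compression (Gottlieb et al., 2014). The relaxed transport cost we use appears in domain adaptation (Y. Wu et al., 2019; Dhouib & Maghsudi, 2022).

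**Bounds for learned encoders.** The chain rule of Tripuraneni et al. (2020) involves a vector-valued Gaussian complexity and the worst-case complexity of the classifier over all encoders. Some dependence on the learned embedding is needed for a useful width-free result. With only a Frobenius constraint on a linear encoder, Lipschitz classifiers can require a number of samples exponential in the squared norm (Magen & Shamir, 2023).

**Fast rates and PAC-Bayesian bounds.** Tight margin bounds are known for scalar linear predictors (Grønlund et al., 2020; Larsen & Schalburg, 2025). Transductive fast rates in terms of localized class complexities appear in Tolstikhin et al. (2014) and Yang (2026), and transductive PAC-Bayesian bounds in Bégin et al. (2014). We borrow random projection (Johnson & Lindenstrauss, 1984; Arriaga & Vempala, 1999) and the use of a margin to remove Gaussian weight noise (Langford & Shawe-Taylor, 2002). Lemma A.1 applies the Bernoulli moment computation behind Catoni's (2007) bound to monotone set functions.

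## 3 Preliminaries

**Transductive learning.** There are $N=m+u$ nodes with fixed labels $y_i\in[K]$, where $m,u\ge1$. The training set $S$ is a uniformly random $m$-subset of $[N]$, and its complement is the test set. Put
$$n=\min\{m,u\},\qquad \beta=\tfrac1m+\tfrac1u\in[\tfrac1n,\tfrac2n].$$
An encoder assigns a vector $\phi_i\in\mathbb R^d$ to each node. A classifier $f:\mathbb R^d\to\mathbb R^K$ has margin $\rho_f(z,c)=f_c(z)-\max_{c'\ne c}f_{c'}(z)$. For $\gamma>0$, define
$$R_u=\frac1u\sum_{i\notin S}\mathbf 1[\rho_f(\phi_i,y_i)\le0],\qquad R_{m,\gamma}=\frac1m\sum_{i\in S}\mathbf 1[\rho_f(\phi_i,y_i)\le\gamma].$$

**Graph neural networks.** Let $X$ be the feature matrix and $\hat A$ the symmetrically normalized adjacency matrix with self-loops. The Simple Graph Convolution (SGC) encoder of depth $\ell$ is $\hat A^\ell XW$. A graph convolutional network (GCN) iterates $X^{(\ell+1)}=\mathrm{ReLU}(\hat AX^{(\ell)}W^{(\ell)})$ from $X^{(0)}=X$.

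**The class-wise Wasserstein bound.** Following Park et al. (2026), let
$$M_c=\max_{i\ne j}\frac{|\rho_f(\phi_i,c)-\rho_f(\phi_j,c)|}{\|\phi_i-\phi_j\|},$$
where $i,j$ range over the test nodes and the training nodes of class $c$, and $0/0=0$. A *normalized embedding* of $(f,\phi,\gamma)$ is a matrix $Z$ with rows $z_i=L_{y_i}\phi_i$, for any constants $L_c\ge M_c/\gamma$. It satisfies
$$|\rho_f(\phi_i,y_i)-\rho_f(\phi_j,y_j)|\le\gamma\|z_i-z_j\|\quad\text{whenever }y_i=y_j.\tag{1}$$

Hold $Z$ fixed and draw a fresh split. Let $m_c,u_c$ be its class counts, and let $\mu_c^{\rm tr},\mu_c^{\rm te}$ be the empirical distributions of the class-$c$ rows of $Z$ on its two sides. Set
$$\mathcal W(Z)=\mathbb E\sum_{c=1}^K\Big(\Big|\frac{u_c}u-\frac{m_c}m\Big|+\frac{m_c}m\,\mathcal W_1(\mu_c^{\rm tr},\mu_c^{\rm te})\Big).$$
Here $\mathcal W_1$ is the Euclidean 1-Wasserstein distance, taken to be zero if the class is absent from either side. With $L_c=M_c/\gamma$, the bound of Park et al. reads
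$$R_u\le R_{m,\gamma}+\mathcal W(Z)+\varepsilon_\delta,\qquad \varepsilon_\delta\asymp\sqrt{\beta\ln(1/\delta)}.\tag{2}$$

## 4 Transport Bounds for Trained Encoders

**Setup.** Fix a tolerance $\eta\in(0,1)$, and put
$$\sigma=\eta/16,\qquad p=\lceil32\eta^{-2}\ln(3n^2)\rceil.$$

We first define the transport term. A pseudometric $\omega:[N]^2\to[0,1]$ is *admissible* for $Z$ if $\omega(i,j)=1$ whenever $y_i\ne y_j$ or $\|z_i-z_j\|>1-\eta$. For $\alpha\in[0,1]$ and any $S\subseteq[N]$, let
$$T_\alpha(\omega;S)=\max_h\Big\{\frac\alpha u\sum_{i\notin S}h_i-\frac1m\sum_{i\in S}h_i\Big\},\tag{3}$$
where $h\in[0,1]^N$ satisfies $|h_i-h_j|\le\omega(i,j)$. When $|S|=m$, this is the dual form of a partial transport problem. Each test node sends mass $\alpha/u$, and each training node accepts at most $1/m$. Define
$$\mathcal T_\alpha(Z)=\inf_{\omega\text{ admissible}}\mathbb E\,T_\alpha(\omega;S),$$
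with the expectation over a fresh uniform $m$-subset.

We next define the price of training. Fix a probability measure $P$ on $\mathbb R^N$ before the split is drawn. It may depend on the whole graph and all features. A *noisy slice* of $Z$ is a random vector
$$v=Zg+\xi,\qquad g\sim\mathcal N(0,I_d),\qquad \mathbb E\,e^{\xi_i^2/(4\sigma^2)}\le2\ \text{ for all }i.$$
The noise $\xi$ may depend on $g$, and its coordinates may be dependent. The *slice divergence* is
$$\mathcal D(Z)=\inf\{\mathrm{KL}(Q\,\|\,P):Q\text{ is the law of a noisy slice of }Z\}.$$
A slice assigns one number to each node, whatever the width of the encoder.

### 4.1 Theoretical Analysis

---

**Theorem 4.1** (Partial transport bound for trained encoders). *Fix $P$, $\eta\in(0,1)$, $\lambda\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, the following holds simultaneously for every width $d$, encoder $\phi$, classifier $f$, margin $\gamma>0$ and normalized embedding $Z$:*
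$$(1-\lambda)R_u\le R_{m,\gamma}+\mathcal T_{1-\lambda/2}(Z)+\frac{4\beta}\lambda\Big(p\,\mathcal D(Z)+\ln\frac{12}\delta\Big).\tag{4}$$

---

The proof is in Appendix A.1. The test error is small when 1) few training nodes have small margin, 2) each class is cheap to transport, and 3) a scalar slice of the embedding is plausible under $P$. Both complexity terms are evaluated at the learned encoder. The next result compares the transport term with $\mathcal W$.

**Proposition 4.2** (Size of the transport term).

*(a) For every $\alpha\in[0,1]$, $\mathcal T_\alpha(Z)\le\mathcal W(Z)/(1-\eta)$.*

*(b) Suppose all but a fraction $\epsilon$ of the nodes can be partitioned into $k$ single-class cells, each of diameter at most $1-\eta$ under $Z$. Then $\mathcal T_{1-\lambda/2}(Z)\le\epsilon+k\beta/\lambda$.*

Taking $\lambda=\eta=1/2$ in case (b) gives
$$R_u\le2R_{m,\gamma}+2\epsilon+O\Big(\frac{k+\mathcal D(Z)\ln(2n)+\ln(2/\delta)}n\Big).$$
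Optimizing $\lambda$ restores the coefficient one on the training loss.

---

**Corollary 4.3** (Adaptive form). *Let $J=\lceil\log_2(2n)\rceil$ and $\Lambda=p\,\mathcal D(Z)+\ln(12J/\delta)$. With probability at least $1-\delta$, simultaneously for all choices in Theorem 4.1,*
$$R_u\le a+3\sqrt{ab}+9b.$$
*Here $(a,b)$ can be either*
$$\Big(R_{m,\gamma}+\frac{\mathcal W(Z)}{1-\eta},\ 4\beta\Lambda\Big)\qquad\text{or}\qquad\big(R_{m,\gamma}+\epsilon,\ \beta(k+4\Lambda)\big),$$
*for any $(k,\epsilon)$ as in Proposition 4.2(b).*

---

Both results are proved in Appendix A.2.

Theorem 4.1 contains the fixed-encoder form of (2), up to constants in the confidence term. If $Z$ is fixed in advance, let $P$ be the law of $Zg$, so that $\mathcal D(Z)=0$. Choosing $\lambda=\min\{1,2\sqrt{\beta\ln(12/\delta)}\}$ and letting $\eta\downarrow0$ yields
$$R_u\le R_{m,\gamma}+\mathcal W(Z)+4\sqrt{\beta\ln(12/\delta)}.$$

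The cluster form can also be evaluated without test labels. Use the common constant $L_c=\max_{c'}M_{c'}/\gamma$, and partition the unlabeled embeddings into $k_0$ cells of diameter at most $1-\eta$. Intersecting these cells with the classes gives $k\le Kk_0$. Section 6 supplies bounds on $\mathcal D$ that use no test labels either.

## 5 Tightness of the Bound

We first show that a price for training cannot be omitted.

**Proposition 5.1** (Failure without an encoder term). *Let $m=u=n$ and $K=2$. For every split, there is a one-dimensional encoder and a classifier with $R_u=1$, $R_{m,1}=0$, $M_c\le1$ and $\mathcal W(Z)=O(n^{-1/2})$.*

Thus (2) does not hold uniformly over arbitrary encoder classes. The next theorem shows that the price in (4) has the correct order, already for SGC.

---

**Theorem 5.2** (Lower bound). *There are absolute constants $c,C>0$ with the following property. Let $m=u=n$, $\lambda\in(0,1/4]$ and $x=\lambda^2n\ge C$. Let $D$ be an integer with $C\le D\le x/\ln x$. There is a graph with two classes and a prior $P$ such that, with probability at least $1/2$, some SGC encoder and classifier with $\gamma=L_c=1$ satisfy*
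$$(1-\lambda)R_u-R_{m,1}\ge\frac{cD\ln x}{\lambda n},\qquad \mathcal T_{1-\lambda/2}(Z)\le\frac{C\sqrt D\ln x}{\lambda n},\qquad\mathcal D(Z)\le\frac{CD}{\eta^2}.$$
*The propagated features have norm at most $\sqrt2$, and $\|W\|_F^2\le9D$. When $\lambda=1/4$, one also has $R_{m,1}=0$.*

---

Both results are proved in Appendix A.3. For large $D$, the transport term is negligible compared with the gap. Hence, for fixed $\eta$ and fixed $\kappa>0$, the term $\mathcal D\ln n/(\lambda n)$ is optimal up to a constant throughout $n^{-1/2+\kappa}\le\lambda\le1/4$.

The logarithm differs from the one for scalar linear predictors. For those, the optimal rate at zero margin loss and squared norm $D$ is $D\ln(en/D)/n$ (Larsen & Schalburg, 2025, in the i.i.d. model). A nonlinear classifier can exploit $\log D$ bits per unit of squared norm, which makes the full $\ln n$ necessary.

## 6 Analyzing Width and Depth in GNN Generalization

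### 6.1 Theoretical Analysis

We now bound the slice divergence. For a connected graph, let $\Delta=I-\hat A$, and let $v_1$ be a unit vector spanning its kernel. With $\Delta^+$ the pseudoinverse, define the Dirichlet energy and a graph constant by
$$\mathcal E(Z)=\operatorname{tr}(Z^\top\Delta Z),\qquad r_{\mathcal G}=\max_i\,(\Delta^++Nv_1v_1^\top)_{ii}.$$

**Theorem 6.1** (Slice divergence of GNN encoders). *In each case, a single prior $P$ gives the stated bound for all the indicated embeddings.*

*(a) Fine-tuning. Fix a matrix $Z_0$ and a matrix $U$ whose rows have norm at most one. If $Z=Z_0+U\Theta$, with $Z_0$ padded by zero columns if necessary, then $\mathcal D(Z)\le\|\Theta\|_F^2/(2\sigma^2)$.*

*(b) SGC. Fix $\ell$, and let $r_\ell$ be the largest row norm of $\hat A^\ell X$. If $Z=L\hat A^\ell XW$, then $\mathcal D(Z)\le L^2r_\ell^2\|W\|_F^2/(2\sigma^2)$.*

*(c) Arbitrary encoders. On a connected graph, every $Z$ satisfies*
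$$\mathcal D(Z)\le\frac{r_{\mathcal G}}{2\sigma^2}\Big(\mathcal E(Z)+\frac{\|v_1^\top Z\|^2}N\Big).$$

*(d) Deep encoders with a linear last layer. Fix a class $\mathcal H$ of hidden representations. Suppose that, for every $\epsilon>0$, the scalar-output class $\{H\theta:H\in\mathcal H,\|\theta\|\le1\}$ has a sup-norm $\epsilon$-cover of size at most $e^{B/\epsilon^2}$. If $Z=H\Theta$ with $H\in\mathcal H$, then $\mathcal D(Z)\le(1+B/\sigma^2)(1+\|\Theta\|_F)^2$.*

The proof is in Appendix A.4. None of these bounds involves the number of output channels. By part (d), training a wide encoder under an arbitrary Lipschitz classifier costs only a factor $O(\log n)$ more than the covering bound for a scalar-output network of the same norm.

For SGC, put $R=Lr_\ell\|W\|_F$, and fix $\eta$ and $\delta$. Up to a $\ln\ln n$ confidence term, Corollary 4.3 bounds the gap of a model with $k$ clusters by a constant times
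$$\sqrt{R_{m,\gamma}\,\frac{k+R^2\ln n}n}+\frac{k+R^2\ln n}n.$$

### 6.2 Relation to Oversmoothing

Dirichlet energy is a standard measure of oversmoothing. Let $\rho_\perp$ be the spectral radius of $\hat A$ on $v_1^\perp$. Aggregation multiplies the energy by at most $\rho_\perp^2$, a linear layer multiplies it by at most $\|W\|_2^2$, and ReLU does not increase it (cf. Cai & Wang, 2020). For a GCN with $Z=LX^{(\ell)}$, this gives
$$\mathcal E(Z)\le L^2\rho_\perp^{2\ell}\,\mathcal E(X)\prod_{j<\ell}\|W^{(j)}\|_2^2.$$

Park et al. (2026) describe a trade-off in which depth concentrates each class but weakens the separation between classes. Theorem 6.1(c) shows that the price of training follows the same trade-off. Smoothing lowers the energy, while lost separation forces a larger $L$. The quantity that enters the guarantee is the energy measured in units of the margin.

## 7 Conclusion

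We extended the class-wise Wasserstein bound to arbitrary trained encoders, with a fast rate and a width-free price of optimal order. For $\lambda=n^{-1/2+o(1)}$, our upper and lower bounds still differ by the factor $\ln n/\ln(\lambda^2n)$. The constants are explicit but large, and we make no claim that the bound is numerically non-vacuous on current benchmarks.

## References

- Arriaga, R. and Vempala, S. (1999). An algorithmic theory of learning: robust concepts and random projection. FOCS.
- Bégin, L., Germain, P., Laviolette, F. and Roy, J.-F. (2014). PAC-Bayesian theory for transductive learning. AISTATS.
- Cai, C. and Wang, Y. (2020). A note on over-smoothing for graph neural networks.
- Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. IMS.
- Chuang, C.-Y., Mroueh, Y., Greenewald, K., Torralba, A. and Jegelka, S. (2021). Measuring generalization with optimal transport. arXiv:2106.03314.
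- Dhouib, S. and Maghsudi, S. (2022). Connecting sufficient conditions for domain adaptation. arXiv:2203.05076.
- Gottlieb, L.-A., Kontorovich, A. and Nisnevitch, P. (2014). Near-optimal sample compression for nearest neighbors. NeurIPS.
- Grønlund, A., Kamma, L. and Larsen, K. G. (2020). Near-tight margin-based generalization bounds for support vector machines. ICML.
- Johnson, W. and Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics* 26.
- Langford, J. and Shawe-Taylor, J. (2002). PAC-Bayes & margins. NeurIPS.
- Larsen, K. G. and Schalburg, N. (2025). Tight generalization bounds for large-margin halfspaces.
- Li, S., Geerts, F., Kim, D. and Wang, Q. (2025). Towards bridging generalization and expressivity of graph neural networks. arXiv:2410.10051.
- Magen, R. and Shamir, O. (2023). Initialization-dependent sample complexity of linear predictors and neural networks. NeurIPS.
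- Maurer, A. (2014). A chain rule for the expected suprema of Gaussian processes. arXiv:1411.2635.
- Park, M., Lee, S., Kim, K., Heo, J., Cho, S., Li, S., Park, S. and Kim, D. (2026). Transductive generalization for GNNs via optimal transport. arXiv:2603.09257. Earlier version: *Generalization Bounds for GNNs in Transductive Node Classification: A View from Optimal Transport*.
- Tolstikhin, I., Blanchard, G. and Kloft, M. (2014). Localized complexities for transductive learning. arXiv:1411.7200.
- Tripuraneni, N., Jordan, M. I. and Jin, C. (2020). On the theory of transfer learning: the importance of task diversity. arXiv:2006.11650.
- Wu, Y., Winston, E., Kaushik, D. and Lipton, Z. (2019). Domain adaptation with asymmetrically-relaxed distribution alignment. ICML.
- Yang, Y. (2026). Even sharper bounds for transductive learning and its applications. arXiv:2609.28459.

## A Proofs

We use three standard facts.

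- A binomial variable with integer mean has that mean as a median.
- For bounded measurable $\Psi$, the Donsker–Varadhan inequality states that $\mathbb E_Q\Psi\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^\Psi$.
- For a centered variable $Y$ and $t>0$, the inequality $(y-t)_+\le y^2/(4t)$ gives
$$\mathbb E(Y-t)_+\le\operatorname{Var}(Y)/(4t).\tag{5}$$

### A.1 Proof of the Partial Transport Bound

Put
$$\theta=\lambda/4,\qquad \alpha=1-\lambda,\qquad q=m/N,\qquad q'=q-\theta q(1-q).$$
Let $S'$ contain each node independently with probability $q'$, independently of everything else. Since $Nq(1-q)=1/\beta$ and $1-q'=(1-q)(1+\theta q)$, we have
$$\mathbb E|S'|=m-\frac\theta\beta,\qquad\operatorname{Var}|S'|\le\frac2\beta,\qquad\mathbb E\big[|S'|(N-|S'|)\big]\le2mu.\tag{6}$$
Call a function $F$ on subsets of $[N]$ *$\beta$-decreasing* if $0\le F(A)-F(A\cup\{j\})\le\beta$ for all $A$ and $j$.

**Lemma A.1** (Comparison with fewer labels). *If $F$ is $\beta$-decreasing and $S$ is a uniform $m$-subset, then*
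$$\mathbb E\exp\Big(\frac\theta\beta\big(F(S)-\mathbb EF(S')\big)\Big)\le2.$$

*Proof.* Let $\zeta\sim\mathrm{Bernoulli}(q)$ and $x\in[0,1]$. Using $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb Ee^{-\theta x\zeta}\le\exp\big(-\theta xq+\theta^2x^2q(1-q)\big)\le e^{-\theta xq'}.$$
With all other membership indicators fixed, $F$ has the form $F_0-\beta x\zeta$ in the remaining indicator. So the average of $e^{\theta F/\beta}$ over that indicator, under $\mathrm{Bernoulli}(q)$, is at most $e^{\theta\bar F/\beta}$. Here $\bar F$ is the average of $F$ over that indicator under $\mathrm{Bernoulli}(q')$.

The function $\bar F$ is again $\beta$-decreasing in the other indicators. Let $S^\circ$ contain each node independently with probability $q$. Treating the indicators one at a time gives
$$\mathbb Ee^{\theta F(S^\circ)/\beta}\le e^{\theta\,\mathbb EF(S')/\beta}.$$
The conditional mean of $e^{\theta F(S^\circ)/\beta}$ given $|S^\circ|=j$ is nonincreasing in $j$, and $\Pr(|S^\circ|\le m)\ge1/2$. Hence the left side is at least $\frac12\mathbb Ee^{\theta F(S)/\beta}$. ∎

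**Lemma A.2** (Restoring the labels). *For every pseudometric $\omega$,*
$$\mathbb E\,T_\alpha(\omega;S')\le\mathbb E\,T_{1-\lambda/2}(\omega;S)+\beta/\theta.$$

*Proof.* By (3), $T_\alpha(\omega;\cdot)$ is $\beta$-decreasing. Its mean $t(j)$ over uniform $j$-subsets is therefore nonincreasing and $\beta$-Lipschitz in $j$. Put $m'=\lceil m-2\theta/\beta\rceil$, which lies in $[1,m]$. By (5) and (6),
$$\mathbb E(m'-|S'|)_+\le1+\frac1{2\theta}\le\frac1\theta.$$
Thus $\mathbb ET_\alpha(\omega;S')\le t(m')+\beta/\theta$.

Draw a uniform $m'$-subset $S''$, and obtain $S$ by adding $m-m'$ uniformly chosen nodes. Each node outside $S''$ is added with probability
$$s=\frac{m-m'}{N-m'}\le\frac{2\theta}{\beta u}.$$
Write $\alpha'=1-\lambda/2=\alpha+2\theta$, and consider the coefficient of $h_i$ in the objective defining $T_{\alpha'}(\omega;S)$. For $i\in S''$ it equals $-1/m$. For $i\notin S''$, its conditional mean is
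$$(1-s)\frac{\alpha'}u-\frac sm\ge\frac{\alpha'}u-s\beta\ge\frac\alpha u.$$
Since $h\ge0$, Jensen's inequality gives $T_\alpha(\omega;S'')\le\mathbb E[T_{\alpha'}(\omega;S)\mid S'']$. Taking expectations bounds $t(m')$ as required. ∎

Given $V=(v^1,\dots,v^p)\in(\mathbb R^N)^p$, say that $V$ *links* nodes $i$ and $j$ if
$$y_i=y_j\qquad\text{and}\qquad\Big(\frac1p\sum_{l=1}^p(v_i^l-v_j^l)^2\Big)^{1/2}\le1-\frac\eta2.$$
This rule refers to neither the encoder nor the split.

**Lemma A.3** (Distances from slices). *Let $v^1,\dots,v^p$ be independent copies of a noisy slice of $Z$, and let $y_i=y_j$. If $\|z_i-z_j\|>1$, the pair is linked with probability at most $n^{-2}$. If $\|z_i-z_j\|\le1-\eta$, it is unlinked with probability at most $n^{-2}$.*

*Proof.* Without noise, the root mean square in the linking rule has the law of $\|z_i-z_j\|\,Y$, where $Y=(\chi_p^2/p)^{1/2}$. The Chernoff bound for $\chi_p^2$ shows that each of the events $Y\ge1+\eta/4$ and $Y\le1-\eta/4$ has probability at most $e^{-p\eta^2/32}$.

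By Markov's inequality and independence across $l$,
$$\Pr\Big(\frac1p\sum_l(\xi_i^l)^2>4\sigma^2\Big)\le(2/e)^p\le e^{-p\eta^2/32},$$
and likewise for $j$. Outside these two events, noise changes the root mean square by at most $4\sigma=\eta/4$.

So, except with probability $3e^{-p\eta^2/32}\le n^{-2}$, the root mean square exceeds $1-\eta/2$ in the first case. In the second case it is at most $(1-\eta)(1+\eta/4)+\eta/4\le1-\eta/2$. ∎

*Proof of Theorem 4.1.* For any set $B\subseteq[N]$, define
$$F_V(B)=\max_{A,G}\Big\{\frac\alpha u|A\setminus B|-\frac1m|B\setminus G|\Big\},\tag{7}$$
where $A,G\subseteq[N]$ range over pairs of sets such that $V$ links no pair in $A\times G$. Each expression in braces is $\beta$-decreasing in $B$, so $F_V$ is too.

We will twice use the following observation. An unwanted pair $(i,j)\in A\times G$ can be removed at a cost of at most $1/\max\{m,u\}$ in the objective. Delete $i$ from $A$ if $u\ge m$, and delete $j$ from $G$ otherwise.

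**Step 1: one event for all encoders.** Apply Lemma A.1 for each $V$, integrate over $V\sim P^{\otimes p}$, and use Markov's inequality. With probability at least $1-\delta$ over $S$,
$$\mathbb E_{V\sim P^{\otimes p}}\exp\Big(\frac\theta\beta\big(F_V(S)-\mathbb E_{S'}F_V(S')\big)\Big)\le\frac2\delta.$$
On this event, the Donsker–Varadhan inequality gives, for every $Q$,
$$\mathbb E_{V\sim Q^{\otimes p}}F_V(S)\le\mathbb E_{V\sim Q^{\otimes p}}\mathbb E_{S'}F_V(S')+\frac\beta\theta\Big(p\,\mathrm{KL}(Q\|P)+\ln\frac2\delta\Big).\tag{8}$$
Fix such an $S$. Then fix any $(f,\phi,\gamma,Z)$, any law $Q$ of a noisy slice of $Z$, and any admissible $\omega$. From now on, $V\sim Q^{\otimes p}$.

**Step 2: the left side of (8).** Let $A$ be the set of misclassified test nodes and $G$ the set of training nodes with margin greater than $\gamma$. At $B=S$, the objective in (7) equals $\alpha R_u-R_{m,\gamma}$.

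By (1), every pair in $A\times G$ has different labels or distance greater than one. By Lemma A.3, the expected number of linked pairs in $A\times G$ is at most $mu/n^2$. Removing them gives
$$\alpha R_u-R_{m,\gamma}\le\mathbb E_VF_V(S)+\frac1n.\tag{9}$$

**Step 3: the right side of (8).** Call $(i,j)$ *missed* if $i\notin S'$, $j\in S'$, $\omega(i,j)<1$, and the pair is unlinked. Admissibility, Lemma A.3 and (6) show that the expected number of missed pairs is at most $2mu/n^2$.

Take a maximizer $(A,G)$ for $F_V(S')$. Replacing it by $(A\setminus S',G\cap S')$ preserves feasibility and the objective. Next remove all missed pairs from $A\times G$. The resulting sets satisfy $\omega=1$ on $A\times G$.

Put $h_i=\min_{j\in G}\omega(i,j)$, with $h\equiv1$ if $G$ is empty. This vector is feasible in (3), equals one on $A$, and vanishes on $G$. Therefore
$$\frac\alpha u|A|-\frac1m|S'\setminus G|\le T_\alpha(\omega;S').$$
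Accounting for the removed pairs, we obtain
$$\mathbb E_V\mathbb E_{S'}F_V(S')\le\mathbb E_{S'}T_\alpha(\omega;S')+\frac2n.\tag{10}$$

**Step 4: conclusion.** Combine (8)–(10) with Lemma A.2, and take infima over $Q$ and $\omega$. Since $3/n\le3\beta\le\frac34\beta/\theta$,
$$\alpha R_u-R_{m,\gamma}\le\mathcal T_{1-\lambda/2}(Z)+\frac\beta\theta\Big(p\,\mathcal D(Z)+\ln\frac2\delta+\frac74\Big).$$
As $\theta=\lambda/4$ and $2e^{7/4}<12$, this proves (4). ∎

### A.2 Proofs of the Transport Estimates and the Adaptive Form

*Proof of Proposition 4.2.* For (a), let $\omega(i,j)=\min\{1,\|z_i-z_j\|/(1-\eta)\}$ within classes, and let $\omega=1$ across classes. This is admissible. We have $T_\alpha\le T_1$, and $T_1$ is at most the $\omega$-cost of any coupling of the uniform distributions on test and training nodes.

Within each class, transport mass $\min\{m_c/m,u_c/u\}$ using a scaled optimal plan for $\mathcal W_1(\mu_c^{\rm tr},\mu_c^{\rm te})$. The remaining mass is $\frac12\sum_c|u_c/u-m_c/m|$, and it can be transported at cost at most one per unit. Taking expectations proves (a).

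For (b), make each exceptional node a singleton cell. Let $\omega$ be zero within cells and one across cells. Then
$$T_\alpha(\omega;S)=\sum_{\text{cells }A}\Big(\frac\alpha u|A\setminus S|-\frac1m|A\cap S|\Big)_+.$$
Each exceptional singleton contributes at most $1/N$ in expectation. For any other cell, put $x=|A|/N$ and $\alpha=1-\lambda/2$. The expression in parentheses has mean $-\lambda x/2$. By the hypergeometric variance formula, its variance is at most $\beta^2mu\,x/(N-1)\le2\beta x$. By (5), its positive part has mean at most $\beta/\lambda$. ∎

*Proof of Corollary 4.3.* Apply Theorem 4.1 with confidence parameter $\delta/J$ to each $\lambda\in\{1,2^{-1},\dots,2^{1-J}\}$. By Proposition 4.2, both choices of $(a,b)$ satisfy
$$R_u\le a+\lambda R_u+b/\lambda$$
for all these $\lambda$. If $R_u\le b$, there is nothing to prove. Otherwise, since $b\ge1/n$, the number $\lambda_*=\sqrt{b/R_u}$ lies in $[1/n,1)$. The grid contains a point of $[\lambda_*,2\lambda_*]$, so $R_u\le a+3\sqrt{bR_u}$. Solving this quadratic inequality gives the claim. ∎

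### A.3 Proofs of the Lower Bounds

*Proof of Proposition 5.1.* Set $\phi_i=2$ for training nodes of class 1 and test nodes of class 2. Set $\phi_i=-2$ for all other nodes, and let $f(z)=(z,0)$. All training margins equal $2$, all test margins equal $-2$, and $M_c\le1$. Take $Z=\phi$.

In a fresh split, let $m_c^+$ and $u_c^+$ count the class-$c$ nodes embedded at $2$. Then
$$\frac{m_c}m\mathcal W_1(\mu_c^{\rm tr},\mu_c^{\rm te})\le4\Big|\frac{m_c^+}m-\frac{u_c^+}u\Big|+4\Big|\frac{m_c}m-\frac{u_c}u\Big|.$$
Each difference on the right is centered with variance $O(1/n)$. Hence $\mathcal W(Z)=O(n^{-1/2})$. ∎

*Proof of Theorem 5.2.* Put
$$t=\lfloor1/(16\lambda^2)\rfloor,\qquad s=\lfloor(\ln x)/20\rfloor,\qquad M=\lfloor n/(st)\rfloor.$$
For large $C$, we have $s\ge1$ and $M\ge8x/s\ge D$.

**The graph.** Take an edgeless graph, so that $\hat A=I$, with $n$ nodes in each class. Inside class 1, form $M$ groups of $s$ cells, with $t$ nodes in each cell. Let $e_a$ ($a\in[M]$), $e'_b$ ($b\in[s]$) and $e_*$ be orthonormal. Nodes in cell $b$ of group $a$ have feature $e_a+e'_b$. The other class-1 nodes have feature zero, and class-2 nodes have feature $e_*$. Use the prior of Theorem 6.1(b).

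**Favorable cells.** Call a cell *favorable* if its test count exceeds its training count by at least $\sqrt t/2$. Since $\lambda\sqrt t\le1/4$ and $t\ge1/(32\lambda^2)$, a favorable cell satisfies
$$(1-\lambda)\,\#\text{test}-\#\text{train}\ge\frac{\sqrt t}2-\lambda t\ge\frac{\sqrt t}4\ge\frac1{23\lambda}.\tag{11}$$
The *pattern* of a group is the set of indices of its favorable cells. We claim that, with probability at least $1/2$, one can select $D$ groups that have at most $\sqrt D$ distinct patterns and contain at least $Ds/20$ favorable cells.

First assign nodes to the two sides by independent fair coins. Cells are then favorable independently. By symmetry and the Paley–Zygmund inequality, each is favorable with probability at least $3/32$.

- *Case $D\le\sqrt x$.* All cells of a given group are favorable with probability at least $(3/32)^s\ge x^{-1/8}$. The expected number of such groups is at least $8x^{7/8}/s\ge2D$. By a Chernoff bound, at least $D$ exist with probability at least $3/4$. Select $D$ of them. This case follows the coupon-collector idea used for linear predictors (cf. Grønlund et al., 2020).
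- *Case $D>\sqrt x$.* Select the first $D$ groups. By a Chernoff bound, they contain at least $Ds/20$ favorable cells with probability at least $3/4$. There are only $2^s\le\sqrt D$ possible patterns.

In both cases, the failure event is increasing in the training set. Under fair coins, that set has at least $n$ elements with probability at least $1/2$. So the failure probability for a uniform $n$-subset is at most twice that under fair coins. This proves the claim.

**The model.** Take orthonormal output vectors $o_\pi$ ($\pi\subseteq[s]$), $o'_b$ ($b\in[s]$) and $o_*$. Define the linear encoder as follows.

- Map $e_a$ to $2o_\pi$ if group $a$ is selected and has pattern $\pi$, and to zero otherwise.
- Map $e'_b$ to zero in the first case, and to $2o'_b$ in the second.
- Map $e_*$ to $4o_*$.

Since $s\le D$ in the second case, $\|W\|_F^2\le8D+16\le9D$. Theorem 6.1(b) gives $\mathcal D(Z)\le CD/\eta^2$.

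Call a node *marked* if it lies in a favorable cell of a selected group. In both cases, the embedding of a node determines whether it is marked. Distinct class-1 embeddings are at distance at least $2$, and the class-2 embedding is at distance at least $4$ from all of them.

Define $\psi=0$ at marked embeddings, $\psi=2$ at the other class-1 embeddings, and $\psi=-2$ at the class-2 embedding. This function is 1-Lipschitz, and McShane's formula extends it to the whole space with the same constant. For $f=(\psi,0)$, we have $M_c\le1$. Marked nodes have margin $0$, and all other nodes have margin $2$. By (11),
$$(1-\lambda)R_u-R_{m,1}\ge\frac{Ds}{460\,\lambda n}.$$

There are at most $s(\sqrt D+1)+2\le4s\sqrt D$ distinct embeddings. Proposition 4.2(b) therefore gives $\mathcal T_{1-\lambda/2}(Z)\le8s\sqrt D/(\lambda n)$. Since $s\asymp\ln x$, the stated inequalities follow. If $\lambda=1/4$, then $t=1$ and every marked node is a test node, so $R_{m,1}=0$. ∎

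### A.4 Proof of the Slice Divergence Bounds

**(a)** Let $g'$ be a standard Gaussian vector independent of $g$. Let $P=\mathcal N(0,Z_0Z_0^\top+\sigma^2UU^\top)$, which is the law of $Z_0g+\sigma Ug'$. Take $\xi=\sigma Ug'$. Each $\xi_i$ is a centered Gaussian with variance at most $\sigma^2$, so $\mathbb Ee^{\xi_i^2/(4\sigma^2)}\le\sqrt2$. The resulting noisy slice is
$$v=Z_0g+U(\Theta g+\sigma g').$$
Its law $Q$ and the prior $P$ are images, under the same linear map, of the laws of $(g,\Theta g+\sigma g')$ and $(g,\sigma g')$. Data processing and the chain rule for relative entropy give
$$\mathrm{KL}(Q\|P)\le\frac{\mathbb E\|\Theta g\|^2}{2\sigma^2}=\frac{\|\Theta\|_F^2}{2\sigma^2}.$$

**(b)** Apply (a) with $Z_0=0$, $U=\hat A^\ell X/r_\ell$ and $\Theta=Lr_\ell W$. If $r_\ell=0$, take $U=0$.

**(c)** The matrix $\Gamma=\Delta^++Nv_1v_1^\top$ is positive definite, with inverse $\Delta+v_1v_1^\top/N$. Apply (a) with $Z_0=0$, $U=r_{\mathcal G}^{-1/2}\Gamma^{1/2}$ and $\Theta=r_{\mathcal G}^{1/2}\Gamma^{-1/2}Z$. Row $i$ of $U$ has squared norm $\Gamma_{ii}/r_{\mathcal G}\le1$, and $\|\Theta\|_F^2=r_{\mathcal G}\operatorname{tr}(Z^\top\Gamma^{-1}Z)$.

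**(d)** For each integer $j\ge1$, rescaling gives a sup-norm $\sigma$-cover $\mathcal C_j$ of $\{H\theta:H\in\mathcal H,\|\theta\|\le j\}$ with $\ln|\mathcal C_j|\le Bj^2/\sigma^2$. Let $P=\sum_{j\ge1}2^{-j}\,\mathrm{Unif}(\mathcal C_j)$.

Given $g$, put $j=\max\{1,\lceil\|\Theta g\|\rceil\}$, and let $v$ be the first element of $\mathcal C_j$ within $\sigma$ of $Zg=H(\Theta g)$. Then $|\xi_i|\le\sigma$ for all $i$, so $v$ is a noisy slice. Its law $Q$ is discrete, and
$$\mathrm{KL}(Q\|P)\le\mathbb E\ln\frac1{P(\{v\})}\le\mathbb E\Big[j\ln2+\frac{Bj^2}{\sigma^2}\Big]\le\Big(1+\frac B{\sigma^2}\Big)(1+\|\Theta\|_F)^2.$$
The last step uses $1\le j\le1+\|\Theta g\|$ and $\mathbb E\|\Theta g\|^2=\|\Theta\|_F^2$. ∎
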